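# The Rank of the Nearest Correlation Matrix When Data Are Missing

Claude

*Autonomous unpublished manuscript*

**Abstract**

If correlations between many stocks are estimated from a few days of incomplete data, must the nearest correlation matrix have low rank? The estimate itself need not: with $m$ days it can have exponentially many positive eigenvalues. We treat the Frobenius norm and its diagonally weighted versions. Suppose that each stock is standardized by its own mean and variance, no stock misses more than $k$ days, and any two stocks share at least $\nu\ge1$ days. We show that the nearest correlation matrix then has rank at most $(m-1)(1+k/\nu)$, whatever the returns and the number of stocks, and that this bound is asymptotically attained at every missing rate. The choice of estimator is decisive. When each stock misses at most a fixed fraction $\epsilon<1/2$ of the days, the largest possible rank is linear in $m$ for this estimator, quadratic if the means are recomputed for each pair of stocks, and exponential if the variances are recomputed too. We also show that the modified alternating projections method still converges when only $r$ eigenpairs are computed per iteration, provided that the solution has rank at most $r$.

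**Key words.** correlation matrix, nearness problem, missing data, pairwise deletion, Hadamard product, inertia, alternating projections method

**AMS subject classifications.** 65F30, 15A18, 62H20

## 1 Introduction

A matrix of correlations estimated pair by pair from incomplete data has unit diagonal but is often indefinite. Higham [4] studied how to replace such a matrix $A\in\mathbb R^{n\times n}$ by the nearest correlation matrix $X$, the positive semidefinite matrix with unit diagonal that minimizes
$$\|A-X\|_W=\|W^{1/2}(A-X)W^{1/2}\|_F .$$
Throughout this paper the positive definite weight matrix $W$ is diagonal.

In Higham's application there are thousands of stocks and few days of observations. He attributes the low rank of his matrix $A$ to the small number of days, and he transfers low rank from $A$ to $X$ by proving [4, Thm. 2.5] that
$$\operatorname{rank}(X)\le \pi(A)\qquad\text{if } a_{ii}\ge1 \text{ for all } i, \tag{1.1}$$
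where $\pi$ counts positive eigenvalues. He then exploits the low rank to accelerate his algorithm.

This reasoning applies when only a few stocks have gaps in their records. When the gaps are spread over all the stocks, however, $A$ can be nonsingular with $\pi(A)=n/2$ and $n$ exponentially large in the number of days (Section 4.1). We ask whether a small number of days nevertheless forces $X$ to have low rank.

Let there be $m$ days, let stock $i$ be observed on the set of days $T_i$, and put
$$m_{ij}=|T_i\cap T_j|,\qquad k=\max_i\,(m-m_{ii}),\qquad \nu=\min_{i,j}m_{ij}.$$
There are three usual ways to estimate a correlation from the common days $T_i\cap T_j$. In each case we assume that the denominators are nonzero.

- **Estimator I.** Standardize the returns of stock $i$ to numbers $z_{ti}$, $t\in T_i$, with mean $0$ and mean square $1$. Set $a_{ij}=m_{ij}^{-1}\sum_{t\in T_i\cap T_j}z_{ti}z_{tj}$.
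- **Estimator II.** Let $s_{ij}$ be the sample covariance over $T_i\cap T_j$, with means taken over that set and divisor $m_{ij}-1$. Set $a_{ij}=s_{ij}/\sqrt{s_{ii}s_{jj}}$.
- **Estimator III.** Let $a_{ij}$ be the Pearson correlation over $T_i\cap T_j$, with both means and variances taken over that set.

The three agree for complete data. For incomplete data they give three different answers to our question.

**Theorem 1.1** *For any number of stocks and any returns,*
$$\operatorname{rank}(X)\le\begin{cases}(m-1)(1+k/\nu)&\text{for estimator I},\\[2pt] \binom m2^2\big/\binom\nu2&\text{for estimator II},\\[2pt] m4^m&\text{for estimator III}.\end{cases}$$
*For $W=I$ these bounds are sharp in the following senses.*

*(a) For every $q\in(0,1)$ there is a sequence of data sets with $m\to\infty$, $k/m\to q$ and $\nu/m\to(1-q)^2$ on which the ratio of $\operatorname{rank}(X)$ to the bound for estimator I tends to $1$.*

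*(b) Fix $\epsilon\in(0,1/2)$. The largest value of $\operatorname{rank}(X)$ over all data sets with $m$ days and $k\le\epsilon m$ is $\Theta(m)$ for estimator I, $\Theta(m^2)$ for estimator II, and $2^{\Theta(m)}$ for estimator III.*

For example, with estimator I, if no stock misses more than a tenth of the days then $\operatorname{rank}(X)\le\frac98(m-1)$. Since $k+\nu\le m$, the rank for this estimator is less than $m^2$ for every pattern of gaps with $\nu\ge1$. The unit diagonal constraint is responsible for these bounds, because the nearest positive semidefinite matrix to $A$ has rank $\pi(A)$.

Much of the work since [4] concerns algorithms [2], [7], [9]; see [8, Sec. 5] for a recent account. The statistical literature gives error bounds [6], [11] and limiting spectral distributions [5] for covariance estimates with randomly missing data. We borrow from it the observation that multiplying the pairwise estimate elementwise by $(m_{ij}/m)$ gives the mean-imputed covariance matrix, which is positive semidefinite [11]. The closest earlier result that we know of is (1.1), which is a special case of our Theorem 2.2. We know of no earlier bound in terms of the number of days that applies when $\pi(A)$ is large.

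Section 2 proves the upper bounds. Section 3 shows how to use them in computation, Section 4 constructs the examples that establish sharpness, and Section 5 contains concluding remarks.

## 2 Theory

For symmetric matrices, $G\ge H$ means that $G-H$ is positive semidefinite. We write $\langle G,H\rangle=\operatorname{trace}(GH)$, $G\circ H$ for the Hadamard product, and $\operatorname{Diag}(G)$ for the diagonal part of $G$. The matrix $G_+$ is obtained from $G$ by setting its negative eigenvalues to zero, and $e$ is the vector of ones. We use repeatedly that $G,H\ge0$ implies $\langle G,H\rangle\ge0$ and $G\circ H\ge0$.

For diagonal $W$, Higham's characterization [4, Thm. 2.4] says that a correlation matrix $X$ is nearest to $A$ if and only if
$$X-A=Z-\Delta,\qquad Z\ge0,\qquad ZWX=0,\qquad \Delta\text{ diagonal}, \tag{2.1}$$
for some $Z$ and $\Delta$.

Let $0\le q<1$ and $\eta>0$. We call a symmetric matrix $\Omega=(\omega_{ij})$ *$(q,\eta)$-admissible* if, with $u_i=\omega_{ii}$,
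$$\Omega\ge uu^T,\qquad u_i\ge1-q,\qquad \omega_{ij}\ge\eta\quad\text{for all }i,j.$$
The first condition implies $u_i\le1$. We write $U=\operatorname{diag}(u_i)$. Principal submatrices of an admissible matrix are admissible with the same parameters.

The model is $\Omega=(m_{ij}/m)$. Here $\Omega-uu^T$ is the covariance matrix of the indicator functions of the sets $T_i$, so $\Omega$ is $(k/m,\nu/m)$-admissible.

The main step is the following inertia inequality.

**Lemma 2.1** *Let $\Omega$ be $(q,\eta)$-admissible and let $C$ be a correlation matrix of the same order. If $\Omega\circ(C-I)$ has $d$ negative eigenvalues then*
$$\dim\operatorname{null}(C)\le(1+q/\eta)\,d .$$

**Proof.** Define $\langle G,H\rangle_\Omega=\langle G,\Omega\circ H\rangle=\sum_{i,j}\omega_{ij}g_{ij}h_{ij}$. This is an inner product, and its norm satisfies $\|G\|_\Omega^2\ge\eta\|G\|_F^2$. We will construct a matrix that has $\Omega$-norm at most $\sqrt{qd}$ and acts as $-I$ on all but $d$ dimensions of $\operatorname{null}(C)$.

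We first remove the large part of $C$. With $\widetilde C=U^{1/2}CU^{1/2}$, let
$$M=U^{-1/2}(I-\widetilde C)_+U^{-1/2},\qquad \Psi=U^{-1/2}(\widetilde C-I)_+U^{-1/2},$$
and put $\Lambda=U^{-1}-I$ and $B=\Lambda-M$. Then
$$C-I=B+\Psi,\qquad \langle M,U\Psi U\rangle=0,\qquad 0\le U^{1/2}MU^{1/2}\le I. \tag{2.2}$$
Moreover, $B+I=U^{-1/2}\big(I-(I-\widetilde C)_+\big)U^{-1/2}$ is positive semidefinite and has the same null space as $C$.

Next we remove the negative directions of $F=\Omega\circ(C-I)$, by a construction related to the shorted operator [1]. The matrix $M^{1/2}FM^{1/2}$ has at most $d$ negative eigenvalues. Let $\Pi$ be the orthogonal projector onto the corresponding invariant subspace and let $E=M^{1/2}\Pi M^{1/2}$. Then
$$0\le E\le M,\qquad \operatorname{rank}(E)\le d,\qquad \langle M-E,F\rangle\ge0,\qquad \operatorname{trace}(UE)\le d, \tag{2.3}$$
the last inequality holding because $0\le U^{1/2}EU^{1/2}\le I$.

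Since $B+E=\Lambda-(M-E)$ and $F$ has zero diagonal,
$$\langle B+E,\,B+\Psi\rangle_\Omega=\langle B+E,F\rangle\le0. \tag{2.4}$$
We claim that $\langle B+E,\Psi\rangle_\Omega\ge0$. Write $\Omega=uu^T+\Phi$, where $\Phi\ge0$, so that $\Omega\circ\Psi=U\Psi U+\Phi\circ\Psi$. From $0\le M-E\le M$ and (2.2) we have $\langle M-E,U\Psi U\rangle=0$. Hence
$$\langle B+E,U\Psi U\rangle=\langle\Lambda,U\Psi U\rangle=\sum_iu_i(1-u_i)\psi_{ii}=\operatorname{trace}(\Phi\circ\Psi).$$
On the other hand, $B+E\ge-I$ gives $\langle B+E,\Phi\circ\Psi\rangle\ge-\operatorname{trace}(\Phi\circ\Psi)$. Adding these two relations proves the claim.

Let $w=-\langle E,B\rangle_\Omega$. The claim and (2.4) give $\|B\|_\Omega^2\le w$. Since $-B\le I$ and $\Omega\circ E\ge0$,
$$w\le\operatorname{trace}(\Omega\circ E)=\operatorname{trace}(UE)\le d.$$
Since $E\le M=\Lambda-B$,
$$\|E\|_\Omega^2\le\langle\Omega\circ E,\Lambda-B\rangle=\sum_i(1-u_i)e_{ii}+w\le\frac{q}{1-q}\,d+w .$$
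Therefore
$$\|B+(1-q)E\|_\Omega^2\le w-2(1-q)w+(1-q)^2\Big(\frac{q}{1-q}\,d+w\Big)=q^2w+q(1-q)d\le qd.$$
Finally, $B+(1-q)E$ acts as $-I$ on $\operatorname{null}(C)\cap\operatorname{null}(E)$, a subspace of dimension at least $\dim\operatorname{null}(C)-d$. Thus $\eta(\dim\operatorname{null}(C)-d)\le qd$. ∎

We apply the lemma to a scaled form of the multiplier $Z$ in (2.1).

**Theorem 2.2** *Let $A=A^T$ have $a_{ii}\ge1$ for all $i$, and let $X$ be the nearest correlation matrix to $A$ in the $W$-norm, with $W$ diagonal. For every $(q,\eta)$-admissible $\Omega$,*
$$\operatorname{rank}(X)\le(1+q/\eta)\,\pi(\Omega\circ A).$$

**Proof.** Take $Z$ and $\Delta$ from (2.1). Comparing diagonals gives $\Delta\ge\operatorname{Diag}(Z)$. With $F=\Omega\circ(Z-\operatorname{Diag}(Z))$ we therefore have
$$\Omega\circ A\ \ge\ \Omega\circ X-F\ \ge\ UXU-F. \tag{2.5}$$
Let $J=\{i:z_{ii}>0\}$. The rows and columns of $Z$ and $F$ outside $J$ are zero. Let $d$ be the number of negative eigenvalues of $F$, and let
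$$\mathcal V=\{v\in\operatorname{range}(X):v_i=0\text{ for all } i\in J\}.$$

Put $D=\operatorname{Diag}(Z_{JJ})$. Then $C=D^{-1/2}Z_{JJ}D^{-1/2}$ is a correlation matrix, and $\Omega_{JJ}\circ(C-I)=D^{-1/2}F_{JJ}D^{-1/2}$ has $d$ negative eigenvalues. Lemma 2.1 gives $\dim\operatorname{null}(Z_{JJ})\le(1+q/\eta)d$. Since $ZWX=0$, the map $v\mapsto(Wv)_J$ sends $\operatorname{range}(X)$ into $\operatorname{null}(Z_{JJ})$, and its kernel is $\mathcal V$. Hence
$$\operatorname{rank}(X)\le\dim\mathcal V+(1+q/\eta)d .$$

It remains to show that $d+\dim\mathcal V\le\pi(\Omega\circ A)$. Consider the vectors $x=y+U^{-1}v$, where $y$ lies in the negative invariant subspace of $F$ and $v\in\mathcal V$. As $y$ is supported on $J$ and $v$ on its complement, these vectors form a subspace of dimension $d+\dim\mathcal V$. By (2.5),
$$x^T(\Omega\circ A)x\ge(Ux)^TX(Ux)-y^TFy .$$
The right-hand side is positive if $y\ne0$. If $y=0$ and $v\ne0$ it equals $v^TXv>0$. So $\Omega\circ A$ is positive definite on this subspace. ∎

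Taking $\Omega=ee^T$ and $q=0$ recovers (1.1). The gain comes from the freedom to choose $\Omega$ so that it cancels the denominators in $A$.

**Corollary 2.3** *The three upper bounds in Theorem 1.1 hold.*

**Proof.** For estimator I take $\Omega=(m_{ij}/m)$ and set $z_{ti}=0$ for $t\notin T_i$. Then $m\,\Omega\circ A$ is the Gram matrix of the vectors $(z_{ti})_{t=1}^m$. These vectors are orthogonal to $e$, so $\pi(\Omega\circ A)\le m-1$.

For estimator II we work with pairs of days. The matrix with elements $\omega_{ij}=\binom{m_{ij}}2/\binom m2$ is admissible, by the same argument as for single days, with $\eta=\binom\nu2/\binom m2$ and $q=1-\min_iu_i\le1-\eta$. If $y_{ti}$ denotes the returns then
$$m_{ij}(m_{ij}-1)s_{ij}=\sum_{t<t',\ t,t'\in T_i\cap T_j}(y_{ti}-y_{t'i})(y_{tj}-y_{t'j}).$$
So $\Omega\circ A$ is a Gram matrix of vectors of length $\binom m2$. The bound follows because $1+q/\eta\le1/\eta$.

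For estimator III, group the stocks according to the set $T_i$. This partitions $A$ into at most $4^m$ blocks, each of rank at most $m$. Now apply (1.1). ∎

Higham also considers the $H$-norm $\|H\circ(A-X)\|_F$. For estimator I a natural choice is $h_{ij}^2=m_{ij}/m$, which has an approximate maximum likelihood interpretation [11]. For these weights the next result gives $\operatorname{rank}(X)\le m-1$, just as for complete data.

**Theorem 2.4** *Let $A=A^T$ have $a_{ii}\ge1$ for all $i$, let $\Omega$ be admissible, and let $h_{ij}^2=\omega_{ij}$. The nearest correlation matrix to $A$ in the $H$-norm has rank at most $\pi(\Omega\circ A)$.*

**Proof.** The optimality condition [4, Sec. 2] is $\Omega\circ(X-A)=Z-\Delta$, with $Z\ge0$, $ZX=0$ and $\Delta$ diagonal. Comparing diagonals gives $\Delta\ge0$. For $v\in\operatorname{range}(X)$,
$$v^T(\Omega\circ A)v=v^T(\Omega\circ X)v+v^T\Delta v\ge(Uv)^TX(Uv).$$
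If the right-hand side vanishes then $XUv=0$, so $v^TUv=0$ and $v=0$. Thus $\Omega\circ A$ is positive definite on $\operatorname{range}(X)$. ∎

## 3 Computation

Higham's method needs the positive eigenvalues of a sequence of matrices $R_j$, the first of which is $A$. He saves work by showing that $\pi(R_j)\le\pi(A)$. This does not help when $\pi(A)$ is large, and Theorem 2.2 concerns only the solution. We now show that a bound for the solution is all that is needed.

Let $S_r$ be the set of positive semidefinite matrices of rank at most $r$. A nearest matrix to $R$ in $S_r$ in the $W$-norm is
$$P_r(R)=W^{-1/2}\Big(\sum_{i=1}^r\max(\lambda_i,0)\,v_iv_i^T\Big)W^{-1/2},$$
where the $\lambda_i$ are the $r$ largest eigenvalues of $W^{1/2}RW^{1/2}$ and the $v_i$ are corresponding orthonormal eigenvectors. Ties may be broken arbitrarily.

**Algorithm 3.1** *Given a symmetric $A$, a diagonal $W$, and an upper bound $r$ on the rank of the nearest correlation matrix $X$, this algorithm generates matrices $X_j\to X$.*

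$R_1=A$
for $j=1,2,\ldots$
  $X_j=P_r(R_j)$
  $R_{j+1}=R_j+I-\operatorname{Diag}(X_j)$
end

For $r=n$ this is Higham's algorithm in the form given in [4, Thm. 3.4], which Malick [7] identified as a dual gradient method. Truncated iterations of this kind have been used for the rank-constrained problem [3], [12], and truncated projections have been used in semidefinite programming [10]. Since $S_r$ is not convex for $1\le r<n$, the convergence theory quoted in [4] does not apply. The following result needs neither an eigenvalue gap nor a good starting matrix.

**Theorem 3.2** *If $r\ge\operatorname{rank}(X)$ then $X_j\to X$ in Algorithm 3.1. Moreover, if $Y_j$ is $X_j$ with its diagonal elements set to $1$, then*
$$\sum_{j\ge1}\|Y_j-X\|_W^2\le\|\Delta\|_W^2,$$
*where $\Delta$ is as in (2.1).*

**Proof.** We use the inner product $\langle G,H\rangle_W=\operatorname{trace}(GWHW)$, in which diagonal matrices are orthogonal to matrices with zero diagonal. Put
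$$R_*=A-\Delta=X-Z,\qquad G_j=R_j-R_*,\qquad E_j=X_j-X.$$
Then $G_j$ is diagonal, $G_1=\Delta$, and $G_{j+1}=G_j-\operatorname{Diag}(E_j)$. Because $X\in S_r$,
$$0\le\sigma_j:=\|R_j-X\|_W^2-\|R_j-X_j\|_W^2=2\langle G_j-Z,E_j\rangle_W-\|E_j\|_W^2 .$$
Also $\langle Z,E_j\rangle_W=\langle Z,X_j\rangle_W\ge0$, so
$$2\langle G_j,E_j\rangle_W\ge\|E_j\|_W^2+\sigma_j. \tag{3.1}$$
Since $E_j-\operatorname{Diag}(E_j)=Y_j-X$, it follows that
$$\|G_{j+1}\|_W^2\le\|G_j\|_W^2-\|Y_j-X\|_W^2-\sigma_j .$$
Summing gives the stated bound. It also shows that $(R_j)$ is bounded and that $\sigma_j\to0$.

Let $R$ be a limit point of $(R_j)$. As $\sigma_j\to0$, the matrix $X$ is a nearest point to $R$ in $S_r$. Differentiating the squared distance along the curves $(I+tL)X(I+tL)^T\in S_r$, for arbitrary $L$, gives $XW(R-X)=0$. We also have $XW(R_*-X)=-XWZ=0$, and so $XW(R-R_*)=0$. Since $W(R-R_*)$ is diagonal and $X$ has unit diagonal, $R=R_*$. Hence $G_j\to0$, and (3.1) gives $\|E_j\|_W\le2\|G_j\|_W\to0$. ∎

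For estimator I we can therefore take $r=\min\{n,\lfloor(m-1)(1+k/\nu)\rfloor\}$ from the first iteration onwards. This number is known before any eigenvalue is computed.

## 4 Examples

All the examples in this section are exact, and all have $W=I$. By (2.1), if $(A-\tau I)_+$ has unit diagonal for some scalar $\tau$ then it is the nearest correlation matrix to $A$.

For words $c,c'\in\{1,\dots,L\}^s$, let $g(c,c')$ be the number of positions in which they agree. We need a standard calculation for the Hamming scheme.

**Lemma 4.1** *Let $L\ge2$ and $\lambda>0$. The matrix $K$ with elements $(1+\lambda g(c,c')/s)^{-1}$ has eigenvalues*
$$\kappa_j=(-1)^j\int_0^\infty \mathrm e^{-t}x^j(L-x)^{s-j}\,dt,\qquad x=1-\mathrm e^{-\lambda t/s},\qquad j=0\colon s,$$
*with multiplicities $\binom sj(L-1)^j$. Moreover, $L^s\ge|\kappa_0|>|\kappa_1|>\dots>|\kappa_s|>0$, and $(K-\tau I)_+$ has constant diagonal for every $\tau$.*

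**Proof.** We have $K=\int_0^\infty \mathrm e^{-t}(ee^T-xI_L)^{\otimes s}\,dt$. The matrix $ee^T-xI_L$ has eigenvalues $L-x$ (once) and $-x$, with eigenvectors independent of $x$. The inequalities follow from $0<x<L-x<L$. The last statement holds because $K$ commutes with a transitive group of permutation matrices. ∎

### 4.1 Estimator I

We first show that $\pi(A)$ can be exponentially large. Take $m=4s$ days, of which $2s$ are observed for every stock and the rest are labelled $(a,\alpha)$, with $1\le a\le s$ and $\alpha\in\{1,2\}$. Stock $c\in\{1,2\}^s$ is observed on day $(a,\alpha)$ when $c_a=\alpha$. Give all stocks the same nonzero, zero-sum returns on the first $2s$ days, and zero returns on their other days.

Then $A=\frac32K$, with $L=2$ and $\lambda=1/2$. So $A$ is nonsingular and $\pi(A)=2^{s-1}$, and both properties persist for all nearby returns. For $m=120$ the bound (1.1) is $2^{29}$, whereas Theorem 1.1 gives $\operatorname{rank}(X)\le178$.

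The next result proves part (a) of Theorem 1.1.

**Theorem 4.2** *Let $0<q<1$ and $p=1-q$. There are data sets with $m\to\infty$, $k/m\to q$ and $\nu/m\to p^2$ for which estimator I gives $\operatorname{rank}(X)/m\to1+q/p^2$.*

**Proof.** By Corollary 2.3 and a diagonal argument, it suffices to obtain $\operatorname{rank}(X)\ge(1+\theta-o(1))m$ for each fixed $\theta\in(0,q/p^2)$. We let $s\to\infty$ and use Lemma 4.1 with $L=s$.

*The pattern of gaps.* The stocks fall into $N=s^s$ classes $c\in\{1,\dots,s\}^s$. Let $\ell=\lfloor ps\rfloor$. There is one day for each triple $(a,Q,c^*)$, where $1\le a\le s$, $Q$ is an $\ell$-element subset of $\{1,\dots,s\}$, and $c^*$ is a class with $c^*_a\in Q$. Class $c$ is observed on this day when $c_a\in Q$, and we say that $c^*$ *owns* the day. Each class owns $b=s\binom{s-1}{\ell-1}$ days, so there are $m_1=Nb$ days of this kind.

Let $N_2=\binom s2(s-1)^2$ be the multiplicity of $\kappa_2$ and let $f=\lfloor\theta m_1/N_2\rfloor$. Add $f+1$ *common* days on which every stock is observed. Then $m/m_1\to1$ and $fN_2/m_1\to\theta$.

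Every pair $(a,Q)$ occurs in the same number of triples. With $p_1=\ell/s$ and $p_2=\ell(\ell-1)/(s(s-1))$, classes $c$ and $c'$ therefore share
$$\nu\big(1+\lambda g(c,c')/s\big)\ \text{ days},\qquad \nu=f+1+m_1p_2,\qquad \lambda=m_1(p_1-p_2)/\nu .$$
Also $k=m_1(1-p_1)$. Thus $k/m\to q$, $\nu/m\to p^2$ and $\lambda\to q/p$.

*The returns.* Choose a Hadamard matrix of order $h\ge f+b-1$ and scale it to be orthogonal. Let $H_0$ and $H_1$ consist of disjoint sets of $f$ and $b-1$ of its columns. The projectors $P_i=H_iH_i^T$ have constant diagonal and satisfy $P_0P_1=0$.

Each class contains $h$ stocks. Fix isometries from $\mathbb R^f$ and $\mathbb R^{b-1}$ onto the zero-sum vectors in $\mathbb R^{f+1}$ and $\mathbb R^b$, and put $\beta=2\kappa_2>0$. The returns of the $j$th stock in class $c$ are:

- on the common days, the image of row $j$ of $\sqrt\nu\,H_0$;
- on the days owned by $c$, the image of row $j$ of $\sqrt{\beta\nu(1+\lambda)}\,H_1$;
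- zero on its other observed days.

All means are zero, and the matrix of average products over shared days is
$$M=K\otimes P_0+\beta I\otimes P_1 .$$
Its diagonal elements have a common value $\sigma>0$, so $A=M/\sigma$.

*The solution.* Let $\chi(\tau)=\operatorname{trace}(M-\tau I)_+-\operatorname{trace}M$. Then $\chi(0)>0$, because $\kappa_1<0$. The only eigenvalues of $M$ exceeding $\kappa_2$ are $\kappa_0$, with multiplicity $f$, and $\beta$, with multiplicity $N(b-1)$. Since $\kappa_0\le N$ and $\operatorname{trace}K=N/(1+\lambda)$,
$$\chi(\kappa_2)\le fN\frac{\lambda}{1+\lambda}-\kappa_2N(b-1).$$
In Lemma 4.1 we have $sx\le\lambda t$ and $sx\to(q/p)t$, so dominated convergence gives
$$\frac{N_2\kappa_2}{N}=\binom s2\Big(1-\frac1s\Big)^2\int_0^\infty \mathrm e^{-t}x^2\Big(1-\frac xs\Big)^{s-2}dt\ \to\ \frac{q^2}{p^2}.$$
Hence
$$\limsup_{s\to\infty}\frac{N_2}{Nm_1}\,\chi(\kappa_2)\le\theta q-\frac{q^2}{p^2}<0 .$$
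For large $s$, therefore, $\chi(\tau)=0$ for some $\tau\in(0,\kappa_2)$. The matrix
$$\sigma^{-1}(M-\tau I)_+=\sigma^{-1}\big((K-\tau I)_+\otimes P_0+(\beta-\tau)I\otimes P_1\big)$$
has constant diagonal and the same trace as $A$, so it is $X$. Its rank is at least $N(b-1)+fN_2=(1+\theta-o(1))m$. ∎

We turn to part (b) of Theorem 1.1. If $k\le\epsilon m$ then $\nu\ge(1-2\epsilon)m$, so Corollary 2.3 gives the three upper estimates. Complete data of rank $m-1$ give the lower estimate for estimator I. For the other two estimators, let $m$ be large and put $s=\lfloor\epsilon m/2\rfloor$.

### 4.2 Estimator II

Assign two days to each of the labels $1,\dots,s$. On the remaining $\mu=m-2s$ days all stocks are observed and have zero return. There is one stock for each pair $a<b$. It has return $1$ on both days labelled $a$ and return $-1$ on both days labelled $b$, and it is missing on the other labelled days. Thus $k\le\epsilon m$.

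Each variance is $4/(\mu+3)$. Two stocks with no label in common have covariance $0$. Two stocks with one label in common have covariance $\pm2\mu/((\mu+1)(\mu+2))$, the sign being that of the product of their returns on that label. If $B$ is the oriented incidence matrix of the complete graph on $s$ vertices, it follows that
$$A=(1-\rho)I+\frac\rho2B^TB,\qquad \rho=\frac{\mu(\mu+3)}{(\mu+1)(\mu+2)}<1 .$$
So $A$ is positive definite, $X=A$, and $\operatorname{rank}(X)=\binom s2$. This is the quadratic lower estimate.

### 4.3 Estimator III

Take $n=2^s$ stocks $c\in\{1,2\}^s$. For each $(a,\alpha)$ with $1\le a\le s$ and $\alpha\in\{1,2\}$ there are two days on which just the stocks with $c_a=\alpha$ are observed, with returns $1$ and $-1$. On two further days every stock is observed, with returns $\delta(-1)^{c_1}$ and $-\delta(-1)^{c_1}$, where $\delta>0$. On the remaining days every stock is observed and has zero return.

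Then $k=2s\le\epsilon m$, all means over shared days vanish, and
$$a_{cc'}=\frac{g(c,c')+(-1)^{c_1+c_1'}\delta^2}{g(c,c')+\delta^2}.$$
As $\delta\to0$, $A$ tends to $A_0=ee^T-2\Pi$, where the permutation matrix $\Pi$ exchanges each word with its complement. The eigenvalues of $A_0$ are $n-2$ (once), $2$ ($n/2$ times) and $-2$.

For $\tau=2(n-2)/(n+2)<2$, the matrix $(A_0-\tau I)_+$ has trace $n$, and by symmetry it has constant diagonal. It is therefore the nearest correlation matrix to $A_0$, and its rank is $n/2+1$. Projection onto a closed convex set is continuous and rank is lower semicontinuous, so $\operatorname{rank}(X)>2^{s-1}$ for small $\delta$. This completes the proof of Theorem 1.1. ∎

The last example uses returns of very different sizes. Superpolynomial rank also occurs with small integer returns. For any $s$, take stocks $c\in\{1,2\}^s$. For each $(a,b,\alpha,\beta)\in\{1,\dots,s\}^2\times\{1,2\}^2$, let $y_c$ be the number of the two conditions $c_a\ne\alpha$, $c_b\ne\beta$ that hold. Use four days with returns $2y_c,-2y_c,y_c,-y_c$, the first two being missing when $y_c=0$. Then $m=16s^2$ and $k=m/8$.

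Let $\xi=1-g(c,c')/s$. The averages of $y_cy_{c'}$, $y_c^2$ and $y_c^2\mathbf 1\{y_{c'}=0\}$ over the quadruples are $\frac32-\xi$, $\frac32$ and $\frac12(\xi+\xi^2)$. Hence
$$a_{cc'}=\frac{5(3-2\xi)}{15-4\xi-4\xi^2}=\frac5{5+2\xi}=\int_0^\infty5\mathrm e^{-5t}\mathrm e^{-2t\xi}\,dt .$$
For $t>0$ the matrix $(\mathrm e^{-2t\xi})$ is a Kronecker power of a positive definite $2\times2$ matrix. So $A$ is itself a nonsingular correlation matrix, of order $2^{\sqrt m/4}$.

## 5 Concluding Remarks

A small number of days does force the nearest correlation matrix to have low rank when each stock is standardized once, although the input matrix can have full rank. Algorithm 3.1 can exploit this fact from its first iteration. For pairwise Pearson correlations there is no bound polynomial in the number of days.

These are worst-case results, and typical data may give smaller ranks, particularly for estimators II and III. We have not determined the best constants for those two estimators, and we have shown the bound for estimator I to be asymptotically attained only when $\nu/m\to(1-q)^2$, where $q$ is the limit of $k/m$. Nondiagonal $W$, the linear convergence rate of Algorithm 3.1 (if it has one), and the practical performance of that algorithm remain to be investigated.

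## References

[1] W. N. Anderson, Jr. Shorted operators. *SIAM J. Appl. Math.*, 20:520–525, 1971.

[2] R. Borsdorf and N. J. Higham. A preconditioned Newton algorithm for the nearest correlation matrix. *IMA J. Numer. Anal.*, 30:94–107, 2010.

[3] I. Grubišić and R. Pietersz. Efficient rank reduction of correlation matrices. *Linear Algebra Appl.*, 422:629–653, 2007.

[4] N. J. Higham. Computing the nearest correlation matrix—a problem from finance. *IMA J. Numer. Anal.*, 22:329–343, 2002. Theorem numbers refer to MIMS EPrint 2006.70.

[5] K. Jurczak and A. Rohde. Spectral analysis of high-dimensional sample covariance matrices with missing observations. *Bernoulli*, 23:2466–2532, 2017.

[6] K. Lounici. High-dimensional covariance matrix estimation with missing observations. *Bernoulli*, 20:1029–1058, 2014.

[7] J. Malick. A dual approach to semidefinite least-squares problems. *SIAM J. Matrix Anal. Appl.*, 26:272–284, 2004.

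[8] V. Noferini and F. Poloni. Matrix nearness problems revisited. arXiv:2610.40313, 2026.

[9] H. Qi and D. Sun. A quadratically convergent Newton method for computing the nearest correlation matrix. *SIAM J. Matrix Anal. Appl.*, 28:360–385, 2006.

[10] M. Souto, J. D. Garcia, and A. Veiga. Exploiting low-rank structure in semidefinite programming by approximate operator splitting. arXiv:1810.05231, 2018.

[11] M. Takada, H. Fujisawa, and T. Nishikawa. HMLasso: Lasso with high missing rate. arXiv:1811.00255, 2018.

[12] Z. Zhang and L. Wu. Optimal low-rank approximation to a correlation matrix. *Linear Algebra Appl.*, 364:161–187, 2003.
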